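# CONVEXITY OF CONE ENLARGEMENTS AND PROPER DIRECTIONAL EFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two enlargements of a ray in a real normed space: the cone generated by an $\varepsilon$-neighborhood of its direction in the unit sphere, which is used to define proper directional Pareto efficiency, and the enlargement of Krasnosel'skiĭ. In dimension at least three, we prove that three conditions are equivalent: the first enlargement is convex for all rays and all $\varepsilon$ below a common threshold; the second is convex for all rays and one $\varepsilon\in(0,1)$; the norm is both $2$-uniformly convex and $2$-uniformly smooth. A Banach space with these properties is isomorphic to a Hilbert space. The same condition decides, in Banach spaces of dimension at least three, whether the Fermat rule holds on the small enlargements of all directions.

2020 *Mathematics Subject Classification.* 46B20, 46C15, 52A21, 90C29, 90C46.

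*Key words and phrases.* Cone enlargements, directional Pareto minimality, uniform convexity, uniform smoothness, optimality conditions.

## 1. Introduction and notation

Directional Pareto efficiency, introduced in [3], compares a point only with the points reached from it along a given set $L$ of unit vectors. Chelmuş and Durea [2] defined a proper version of this concept by replacing $L$ with its $\varepsilon$-neighborhood $L_\varepsilon$ in the unit sphere. They compared $\operatorname{cone}L_\varepsilon$ with the enlargement of Krasnosel'skiĭ [8], and they indicated that proper minima should have multipliers in the dual cone $L_\varepsilon^+$. However, their multiplier rule [2, Theorem 4.5] requires a convex cone of directions. This leads to the question studied here: *for which norms are the enlargements convex?*

In dimension at least three, no norm makes $\operatorname{cone}L_\varepsilon$ convex for all short arcs $L$, so the case to decide is that of a single direction. The enlargement is then the cone over a small cap of the unit sphere, that is, a ball for Clarkson's angular distance [5]. One might expect such a cone to be always convex. We show instead that, in dimension at least three, all caps of radius below some threshold generate convex cones exactly when the norm is $2$-uniformly convex and $2$-uniformly smooth. For the Krasnosel'skiĭ enlargements of rays, convexity for a single $\varepsilon\in(0,1)$ gives the same conclusion. No regularity of the norm is assumed. Thus both properties fail in $\ell_p^3$ for every $p\ne2$, and an infinite dimensional Banach space can be renormed to have either of them if and only if it is isomorphic to a Hilbert space.

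It is known that a conic neighborhood of a convex cone need not be convex (see, for instance, [6, Section 3]), while the cone generated by a ball is always convex. García-Castaño and Melguizo-Padial [7] characterized, by denting points, the norms for which Bishop–Phelps cones give arbitrarily narrow neighborhoods of all directions. They also discuss Seeger's work on conic dilations in Euclidean spaces. The closest argument we know is due to Rasila and Talponen [11, Theorem 6.1], who balance moduli of convexity and smoothness of power type $2$ in an estimate aimed at the convexity of small quasihyperbolic balls. The same balance gives our sufficient condition. Our main contribution is the necessity, for which we know of no earlier result.

The paper is organized as follows. Section 2 presents the enlargements and the sufficient condition. In Section 3 we show that a supporting plane of an enlargement transfers second-order information between two points of the unit sphere, and we apply this to the Krasnosel'skiĭ enlargement. In Section 4 we treat caps, for which corners and segments of the sphere must first be excluded, and we obtain the main result, Theorem 4.7. Section 5 gives the consequence for optimality conditions, and the last section contains some concluding remarks.

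Throughout, $X$ is a real normed space with unit sphere $S_X$ and dual $X^*$. The closed ball with center $x$ and radius $\rho$ is $D(x,\rho)$, and $\widehat y:=y/\|y\|$ for $y\neq0$. For a nonempty set $A\subset X$, we denote by $d(\cdot,A)$ the distance to $A$, and we put
$$\operatorname{cone}A:=\mathbb R_+A,\qquad A^+:=\{x^*\in X^*\mid x^*(y)\ge0,\ \forall y\in A\}.$$
A *plane* is a two-dimensional linear subspace, and segments are assumed nondegenerate.

## 2. Concepts of enlargement

We first recall the two constructions compared in [2, Remark 2.11].

**Definition 2.1.** For $\emptyset\ne L\subset S_X$, a cone $K\subset X$ and $\varepsilon>0$, one sets
$$L_\varepsilon:=\{x\in S_X\mid d(x,L)\le\varepsilon\},\qquad K^\varepsilon:=\{y\in X\mid d(y,K)\le\varepsilon\|y\|\}.$$
For $u\in S_X$ we write $C(u,\varepsilon):=\operatorname{cone}\{u\}_\varepsilon$ and $K(u,\varepsilon):=(\mathbb R_+u)^\varepsilon$.

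The next fact explains why we concentrate on single directions.

**Proposition 2.2.** *Let $\dim X\ge3$ and $\varepsilon\in(0,1/2)$. There are $u_1,u_2\in S_X$ with $\|u_1-u_2\|\le3\varepsilon$ such that $\operatorname{cone}L_\varepsilon$ is not convex for $L:=S_X\cap(\mathbb R_+u_1+\mathbb R_+u_2)$.*

*Proof.* We may assume that $\dim X=3$. Fix a Euclidean norm $|\cdot|$ and a plane $H=\ker f$. The set $G:=\{y\ne0\mid d(\widehat y,S_X\cap H)>\varepsilon\}$ is nonempty, by Riesz's lemma. Let $y$ minimize $|f(y)|/|y|$ on $S_X\cap\operatorname{cl}G$. Then $f(y)\ne0$.

Take $k\in H\setminus\{0\}$ orthogonal to $y$ and so small that $\|\widehat{y+k}-\widehat{y-k}\|<\varepsilon$. By minimality, $y\pm k\notin\operatorname{cl}G$. Hence, for $y'\in G$ close to $y$, the directions of $y'\pm k$ are within $\varepsilon$ of points $u_1,u_2\in S_X\cap H$, and $\|u_1-u_2\|\le3\varepsilon$. The set $\operatorname{cone}L_\varepsilon$ contains $y'\pm k$ but not $y'$. □

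**Definition 2.3.** The norm of $X$ is *$2$-uniformly convex and $2$-uniformly smooth* if there are constants $0<a\le1\le b$ such that
$$2a\|v\|^2\le\|y+v\|^2+\|y-v\|^2-2\|y\|^2\le2b\|v\|^2,\qquad\forall y,v\in X.\tag{2.1}$$

Equivalently, the moduli of convexity and of smoothness are both of power type $2$ (see [1]).

**Proposition 2.4.** *Suppose that (2.1) holds, and let $u\in S_X$ and $\varepsilon\in(0,1)$. Then $C(u,\varepsilon)$ is convex if $\varepsilon\le a/(2b)$, and $K(u,\varepsilon)$ is convex if $\varepsilon^2\le a/b$.*

*Proof.* Let $m\pm v\in\{u\}_\varepsilon$. By (2.1),
$$\|m-u\|^2\le\varepsilon^2-a\|v\|^2,\qquad1-\|m\|\le1-\|m\|^2\le b\|v\|^2.$$
Therefore, if $\varepsilon\le a/(2b)$,
$$\|\widehat m-u\|\le\|m-u\|+1-\|m\|\le\varepsilon-\frac a{2\varepsilon}\|v\|^2+b\|v\|^2\le\varepsilon.$$
If the closed cone $C(u,\varepsilon)$ were not convex, it would miss the open sector between two of its rays. This is impossible, since it contains the midpoint of their unit vectors.

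If $\varepsilon^2\le a/b$, then (2.1) shows that $y\mapsto\|y-u\|^2-\varepsilon^2\|y\|^2$ is convex. The set where this function is nonpositive generates $K(u,\varepsilon)$. □

**Remark 2.5.** If $\dim X=2$, then $\|x-u\|$ is nondecreasing as $x$ moves along $S_X$ from $u$ to $-u$ (the monotonicity lemma, see [10]). Hence $C(u,\varepsilon)$ is convex for every norm and every $\varepsilon<1$. A converse of Proposition 2.4 therefore needs $\dim X\ge3$.

## 3. Second-order estimates in dimension three

In this section and the next we work in $\mathbb R^3$, identified with its dual. The words "unit" and "orthogonal" refer to the Euclidean norm $|\cdot|$. Let $\mathcal N$ be the set of norms $N$ with $|\cdot|\le N\le2|\cdot|$. It is compact for locally uniform convergence.

For $N\in\mathcal N$, we denote by $S_N$, $D_N$ and $D_N^*$ the unit sphere, the closed unit ball and the dual ball of $N$, and $\widehat y$ means $y/N(y)$. Notice that $|p|\le2$ for $p\in D_N^*$. For $z\neq0$, the subdifferential of $N$ at $z$ is
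$$J(z):=\{p\in D_N^*\mid p(z)=N(z)\}.$$
We use repeatedly that the relation $p\in J(z)$ is closed in $(N,z,p)$.

The second difference
$$\Delta_N(z,v):=N(z+v)+N(z-v)-2N(z)$$
is even and convex in $v$, and
$$0\le N(z+v)-N(z)-g(v)\le\Delta_N(z,v)\le4|v|,\qquad\forall g\in J(z).\tag{3.1}$$
We say that $N$ is *$\lambda$-smooth at $z$* if $\Delta_N(z,v)\le\lambda|v|^2$ for all $v$. In this case $N$ is differentiable at $z$. By (3.1), at the cost of increasing $\lambda$, it is enough to check the inequality for small $v$.

**Remark 3.1.** We record two standard ways of obtaining such points.

(i) Given $z_0$ and $\Lambda>0$, let $z$ maximize $N-\Lambda|\cdot-z_0|^2$. Then $|z-z_0|\le2/\Lambda$, and $N$ is $2\Lambda$-smooth at $z$.

(ii) Let $x\in S_N$, and let $k_1,k_2$ be unit vectors such that $|\det(x,k_1,k_2)|\ge\theta>0$ and $N(x+tk_i)\le1+\mu t^2$ for $|t|\le1/4$. Then $N$ is $\lambda$-smooth at $x$, with $\lambda$ depending only on $\theta$ and $\mu$. Indeed, write $v=t_0x+t_1k_1+t_2k_2$, where $|t_i|\le|v|/\theta$. For $|v|\le\theta/12$ one has $\Delta_N(x,3t_0x)=0$, so
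$$\Delta_N(x,v)\le\tfrac13\Delta_N(x,3t_1k_1)+\tfrac13\Delta_N(x,3t_2k_2)\le12\mu\theta^{-2}|v|^2.$$

The convexity of the enlargements will be used through the following notion.

**Definition 3.2.** A triple $(x,w,\eta)\in S_N\times S_N\times(0,1)$ is *supported* by a plane $P$ if $x\in P$ and
$$N(y-x+\eta w)\ge\eta,\qquad\forall y\in P\cap S_N.\tag{3.2}$$
Fix $\varepsilon\in(0,1)$. We denote by $\mathcal C_\varepsilon$ the set of $N\in\mathcal N$ for which every triple with $\eta<\varepsilon$ and $x-\eta w\in S_N$ is supported by some plane. We denote by $\mathcal K_\varepsilon$ the set of $N\in\mathcal N$ for which all the cones $K(u,\varepsilon)$ are convex.

**Proposition 3.3.** (i) *If $N\in\mathcal N$ and $C(u,\eta)$ is convex for all $u\in S_N$ and $\eta\in(0,\varepsilon]$, then $N\in\mathcal C_\varepsilon$. Moreover, $\mathcal C_\varepsilon$ is compact.*

(ii) *Let $N\in\mathcal K_\varepsilon$, $x,w\in S_N$, $g\in J(w)$ and $g(x)=\varepsilon$. Put $u:=x-\varepsilon w$. Then there is a plane $P\ni x$ such that, for the distance given by $N$,*
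$$d(y,\mathbb Ru)\ge\varepsilon N(y),\qquad\forall y\in P.\tag{3.3}$$
*In particular, $P$ supports $(x,w,\varepsilon)$.*

*Proof.* (i) Let $u:=x-\eta w\in S_N$ with $\eta<\varepsilon$. The open set $\{y\ne0\mid N(\widehat y-u)<\eta\}$ is convex, being the increasing union of the convex sets $C(u,\eta')\setminus\{0\}$, $\eta'<\eta$. It misses the line $\mathbb Rx$, because $N(x-u)=\eta$ and $N(-x-u)\ge2-\eta$. By the Hahn–Banach theorem it misses a plane containing this line, which gives (3.2).

Now let $N_n\in\mathcal C_\varepsilon$ converge to $N$, and let $x,u\in S_N$ with $0<N(x-u)<\varepsilon$. For large $n$, the points $x/N_n(x)$ and $u/N_n(u)$ determine a triple supported by a plane $P_n$. Any cluster plane of $(P_n)$ supports the triple determined by $x$ and $u$.

(ii) Since $g(u)=0$, one has $d(x-su,\mathbb R_+u)=\varepsilon$ for $s\in[0,1]$. On the other hand, $N(x-su)=N((1-s)x+s\varepsilon w)<1$ for $s\in(0,1]$. So $x$ is a boundary point of the solid convex cone $K(\widehat u,\varepsilon)$. A supporting plane $P$ at $x$ misses the interior of this cone, whence $d(y,\mathbb R_+u)\ge\varepsilon N(y)$ on $P$. Applying this to $\pm y$ gives (3.3). □

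A supported triple transfers upper bounds on second differences from $w$ to $x$, and lower bounds from $x$ to $w$.

**Proposition 3.4.** *Let $(x,w,\eta)$ be supported by $P$. Suppose that $N$ is $\lambda$-smooth at $w$, with derivative $g$, and that $\tau:=g(x)>0$. Take a unit vector $k\in P\cap\ker g$ and, for $|t|\le1/4$, put*
$$\delta(t):=N(x+tk)-1,\qquad z(t):=\frac{tk-\delta(t)x}{\eta(1+\delta(t))}.$$
*Then*
$$\frac{\tau\delta(t)}{\eta(1+\delta(t))}\le\Delta_N(w,z(t))\qquad\text{and}\qquad0\le\delta(t)\le\frac{18\lambda}{\eta\tau}t^2.\tag{3.4}$$

*Proof.* For $y=\widehat{x+tk}$, relation (3.2) reads $N(w+z(t))\ge1$. By (3.1), $\Delta_N(w,z(t))\ge-g(z(t))$, which is the first inequality. Since $|\delta(t)|\le2|t|\le1/2$, we have $|z(t)|\le3|t|/(\eta(1+\delta(t)))$. The upper bound for $\delta$ now follows from $\Delta_N(w,z(t))\le\lambda|z(t)|^2$. Finally, $\delta$ is convex and $\delta(0)=0$, so this bound forces $\delta'(0)=0$ and $\delta\ge0$. □

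The next result produces lower bounds. We find a point where the sphere has curvature of order at least $r$, in a direction within $O(r)$ of a prescribed one. After the transfer, the error in direction costs only $O(r^2)$.

**Proposition 3.5.** *Let $N_n\to N$ in $\mathcal N$ and $w_n\in S_{N_n}$, $w_n\to w$. Suppose that each $N_n$ is $\lambda$-smooth at $w_n$, with derivative $g_n$, so that $g_n\to g:=N'(w)$. Let $h\in\ker g$ be a unit vector and let $f\ne0$ be a functional vanishing at $w$ and $h$. For $\tau\in(0,1)$, denote by $F_\tau$ the set of maximum points of $f$ on $\{y\in D_N\mid g(y)=\tau\}$. Assume that:*

(H) *there are $\tau\in(0,1)$, $\eta_0>0$ and a neighborhood $V$ of $F_\tau$ such that, for large $n$, every $x\in V\cap S_{N_n}$ with $g_n(x)=\tau$ belongs to a triple $(x,w_n,\eta)$ which is supported for $N_n$ and has $\eta\ge\eta_0$.*

*Then, whenever $v_n\to0$ and $v_n/|v_n|\to h$,*
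$$\liminf_{n\to\infty}|v_n|^{-2}\Delta_{N_n}(w_n,v_n)>0.$$

*Proof.* Below, $c_1$ and $c_2$ are positive constants independent of $r$ and $n$. The sections $A_n:=\{y\in D_{N_n}\mid g_n(y)=\tau\}$ converge in the Hausdorff metric to the corresponding section of $D_N$, because the latter contains the interior point $\tau w$ of $D_N$.

For $r\in(0,1]$, let $x_n$ maximize $\Phi:=f+r|\cdot|^2$ on $A_n$. As $\Phi$ is strictly convex, $x_n\in S_{N_n}$. Every cluster point of $(x_n)$ maximizes $f$ on the limit section up to an error $r$. Hence, for $r$ small, $x_n\in V$ for all large $n$. Let $\eta_n,k_n,\delta_n,z_n$ be given by (H) and Proposition 3.4.

For $|t|\le1/4$, put $\sigma:=\delta_n(t)/(1-\tau+\delta_n(t))$. The point $(1-\sigma)(x_n+tk_n)+\sigma\tau w_n$ belongs to $A_n$ and lies within $3\delta_n(t)/(1-\tau)$ of $x_n+tk_n$. Thus $\Phi(x_n+tk_n)\le\Phi(x_n)+c_1\delta_n(t)$, that is,
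$$t\big(f(k_n)+2r\langle x_n,k_n\rangle\big)+rt^2\le c_1\delta_n(t).$$
By (3.4), $\delta_n(t)=O(t^2)$ uniformly in $n$, so the coefficient of $t$ vanishes. Consequently,
$$|f(k_n)|\le2r,\qquad\delta_n(t)\ge rt^2/c_1.$$
Since $g(k_n)\to0$ and $\ker f\cap\ker g=\mathbb Rh$, we can choose the signs of $k_n$ so that $\limsup|k_n-h|\le c_2r$.

Take $t_n:=\eta_n|v_n|/2$. Then $2z_n(t_n)=|v_n|k_n+O(|v_n|^2)$, so $e_n:=2z_n(t_n)-v_n$ satisfies $\limsup|e_n|/|v_n|\le c_2r$. By (3.4) and convexity,
$$\tau\delta_n(t_n)\le2\Delta_{N_n}(w_n,z_n(t_n))\le\Delta_{N_n}(w_n,v_n)+\lambda|e_n|^2.$$
The lower limit in the statement is therefore at least $\tau\eta_0^2r/(4c_1)-\lambda c_2^2r^2$, which is positive for small $r$. □

For the Krasnosel'skiĭ enlargement, a similar argument in the dual ball gives the upper bound.

**Proposition 3.6.** *There are $\lambda>0$ and $c\in(0,1]$, depending only on $\varepsilon$, such that for all $N\in\mathcal K_\varepsilon$ and $x\in S_N$,*
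$$N\text{ is }\lambda\text{-smooth at }x,\qquad\Delta_N(x,v)\ge c|v|^2\ \text{ if }v\in\ker N'(x)\text{ and }|v|\le c.\tag{3.5}$$

*Proof.* Fix $f\in J(x)$ and a unit vector $z$ orthogonal to $x$, and put $r:=(1-\varepsilon)/40$. Let $g$ maximize $\Phi(p):=p(z)+r|p|^2$ on $A:=\{p\in D_N^*\mid p(x)=\varepsilon\}$. Since $\Phi$ is convex, $g$ also maximizes $p\mapsto p(\zeta)$ on $A$, where $\zeta:=z+2rg$. The set $A$ contains the interior point $\varepsilon f$ of $D_N^*$, so $\zeta$ is the sum of a normal to $D_N^*$ at $g$ and a multiple of $x$. As $\langle\zeta,z\rangle\ge1-4r$, we obtain
$$\zeta=\alpha w+\beta x,\qquad w\in S_N,\quad g\in J(w),\quad\alpha\ge1-4r.$$
Take $u$ and $P$ from Proposition 3.3 (ii), and a unit vector $k\in P\cap\ker g$.

Let $t\in\mathbb R$. By (3.3), there is $p\in D_N^*$ with $p(u)=0$ and $p(x+tk)\ge\varepsilon N(x+tk)$. Put $s:=1-p(w)\ge0$. Then $p=(1-s)g$ on $\operatorname{span}\{x,w\}$. In particular $p(x)=\varepsilon(1-s)$, so a convex combination of $p$ and $f$ belongs to $A$ and lies within $4s/(1-\varepsilon)$ of $p$. As $\Phi$ is $2$-Lipschitz on $D_N^*$,
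$$-s\,g(\zeta)+r|p-g|^2=\Phi(p)-\Phi(g)\le\frac{8s}{1-\varepsilon}.$$
Since $g(\zeta)\le4$, this gives $|p-g|^2\le\kappa s$, where $\kappa:=480(1-\varepsilon)^{-2}$. Therefore,
$$\varepsilon N(x+tk)\le\varepsilon-\varepsilon s+|t|\sqrt{\kappa s}\le\varepsilon+\frac{\kappa t^2}{4\varepsilon}.\tag{3.6}$$

In particular $f(k)=0$, so the Euclidean distance from $x$ to $\mathbb Rk$ is at least $1/2$. The functional $\nu:=g-\varepsilon f$ vanishes at $x$ and $k$, satisfies $|\nu|\le4$, and
$$\nu(z)=\alpha\nu(w)-2r\langle\nu,g\rangle\ge(1-4r)(1-\varepsilon)-16r\ge(1-\varepsilon)/2.$$
Hence $|\det(x,z,k)|\ge(1-\varepsilon)/16$. Repeat the construction with a new vector $z$, chosen in $\operatorname{span}\{x,k\}$. We get a second unit vector $k'$ satisfying (3.6), with $|\det(x,k,k')|\ge(1-\varepsilon)/32$. Remark 3.1 (ii) now gives $\lambda$.

If no $c$ existed, there would be $N_n\in\mathcal K_\varepsilon$, $w_n\in S_{N_n}$ and nonzero $v_n\in\ker N_n'(w_n)$ with $v_n\to0$ and $|v_n|^{-2}\Delta_{N_n}(w_n,v_n)\to0$. Along a subsequence, $N_n$, $w_n$ and $v_n/|v_n|$ converge. By Proposition 3.3 (ii), condition (H) holds with $\tau=\eta_0=\varepsilon$ and $V=\mathbb R^3$. This contradicts Proposition 3.5. □

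## 4. Characterization of the norms with convex enlargements

For $N\in\mathcal C_\varepsilon$, the supported triples come from short chords of the sphere. Corners and segments may leave too few such chords, and we have to exclude them. For $x\in S_N$, consider the relatively open subset of $S_N$
$$U(x):=\{u\in S_N\mid0<N(x-u)<\varepsilon\text{ and }g(x)>0,\ \forall g\in J(x-u)\}.$$

**Remark 4.1.** Let $z\notin\mathbb Rx$. For $s\ne0$, put $u_s:=\widehat{x-sz}$ and $\beta(s):=(N(x-sz)-1)/s$. Then
$$x-u_s=\frac s{N(x-sz)}\big(z+\beta(s)x\big),$$
and $\beta(-s)\le-f(z)\le\beta(s)$ for $s>0$ and $f\in J(x)$.

Let $s>0$ be so small that $N(x-u_{\pm s})<\varepsilon$. If neither $u_s$ nor $u_{-s}$ belongs to $U(x)$, then $t\mapsto N(z+tx)$ is constant on $[\beta(-s),\beta(s)]$. Indeed, this convex function has a nonpositive subgradient at $\beta(s)$ and a nonnegative one at $\beta(-s)$.

**Proposition 4.2.** *Let $N_n\to N$ in $\mathcal C_\varepsilon$ and $x_n\in S_{N_n}$, $x_n\to x$. Let $u\in U(x)$ belong to the closure of $\{u'\in S_N\mid N(x+u')<2\}$. Then, along a subsequence, there are $\mu>0$ and unit vectors $k_n\to k$ such that $x,u,k$ are linearly independent and*
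$$N_n(x_n+tk_n)\le1+\mu t^2\qquad\text{for }|t|\le1/4.$$

*Proof.* The set $W:=\{u'\in U(x)\mid N(u-u')<N(x-u')\}$ is an open neighborhood of $u$ in $S_N$. Choose $u'\in W$ with $N(x+u')<2$ and put $z_0:=x-u'$. The convex function $t\mapsto N(x-tz_0)$ is less than $1$ on $(0,1)$ and greater than $1$ on $(1,\infty)$.

Let $z_n$ be given by Remark 3.1 (i) for $N_n$, $z_0$ and $\Lambda$. Given $\rho\in(0,1)$, we can fix $\Lambda\ge1/\rho$ such that, for large $n$,
$$N_n(x_n-(1-\rho)z_n)<1<N_n(x_n-(1+\rho)z_n).$$
So $u_n:=x_n-t_nz_n\in S_{N_n}$ for some $t_n$ with $|t_n-1|<\rho$. If $\rho$ is small enough, a subsequence of $(u_n)$ converges to a point $u''\in W$.

Put $\eta_n:=N_n(x_n-u_n)$ and $w_n:=z_n/N_n(z_n)$. Then $\eta_n\to N(x-u'')\in(0,\varepsilon)$, so $(x_n,w_n,\eta_n)$ is supported for large $n$. By homogeneity, $N_n$ is $\lambda$-smooth at $w_n$ with $\lambda$ independent of $n$. Along a subsequence, $N_n'(w_n)\to g\in J(x-u'')$, and $g(x)>0$. Proposition 3.4 gives $k_n$ and $\mu$, and we may assume that $k_n\to k\in\ker g$. Thus $x$ and $k$ are independent. Passing to the limit in (3.2), we get
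$$N(y-u'')\ge N(x-u''),\qquad\forall y\in S_N\cap\operatorname{span}\{x,k\}.$$
Since $u''\in W$, the point $u$ is not in this plane. □

Let $Z$ be the set of points of $S_N$ at which $N$ is not differentiable. We call $x\in Z$ a *vertex* if $J(x)$ is two-dimensional and an *edge point* if $J(x)$ is a segment. In the second case, $h_x$ is a unit vector, unique up to sign, at which all elements of $J(x)$ vanish.

**Proposition 4.3.** *Let $N\in\mathcal C_\varepsilon$.*

(i) *If $x\in Z$ and $u\in U(x)$, then $x$ is an edge point and $g(h_x)=0$ for some $g\in J(x-u)$.*

(ii) *For every $x\in Z$ there is an open ball in which $N$ is constant on all segments parallel to $x$.*

(iii) *The set $Z$ is at most countable.*

*Proof.* (i) It is enough to treat a dense set of points $u\in U(x)$. By Rademacher's theorem and homogeneity, we may assume that $N$ and $y\mapsto N(x-\widehat y)$ are differentiable at $u$. Put $p:=N'(u)$. For $v\in\ker p$ one has $\widehat{u+tv}=u+tv+o(t)$, so $t\mapsto N(x-u-tv)$ is differentiable at $0$. Hence all elements of $J(x-u)$ agree on $\ker p$.

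If $p(x)\ne1$, they also agree at $x-u\notin\ker p$, so $J(x-u)$ is a singleton $\{g\}$. If $p(x)=1$, then $J(x-u)\subset g+\mathbb R_+p$ for one of its elements $g$, and $p(y-x)\le0$ on $S_N$. In both cases,
$$N(y-u)=N(x-u)+g(y-x)+o(|y-x|)\qquad\text{as }y\to x\text{ in }S_N.$$

Let $P$ support the triple determined by $x$ and $u$. Then $g(y)\ge g(x)-o(|y-x|)$ on $P\cap S_N$. Taking $y=\widehat{x+v}$ and using $g(x)>0$, we obtain
$$N(x+v)\le1+g(v)/g(x)+o(|v|)\qquad\text{as }v\to0\text{ in }P.$$
So every element of $J(x)$ equals $g/g(x)$ on $P$ and vanishes on the line $P\cap\ker g$. This proves (i).

(ii) Distinct elements of $J(x)$ are linearly independent, so the open cone
$$\Omega:=\Big\{z\ \Big|\ \min_{f\in J(x)}f(z)<0<\max_{f\in J(x)}f(z)\Big\}$$
is nonempty. For $z\in\Omega$ and $s>0$, Remark 4.1 gives $\beta(-s)<0<\beta(s)$. If $x$ is a vertex, then $U(x)=\emptyset$ by (i), and by the same remark any ball in $\Omega$ will do.

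Let $x$ be an edge point. Then $\Omega+\mathbb Rh_x=\Omega$, so $h_x\in\operatorname{cl}\Omega$. Choose an open neighborhood $G$ of $h_x$ such that $g(h_x)>0$ for all $y\in G$ and $g\in J(y)$. Choose a ball $B\subset\Omega\cap G$ so close to $h_x$ that $z-f(z)x\in G$ for all $z\in B$ and $f\in J(x)$. For $z\in B$, the one-sided limits of $\beta$ at $0$ have the form $-f(z)$ with $f\in J(x)$. So $z+\beta(\pm s)x\in G$ for small $s$, and $u_{\pm s}\notin U(x)$ by (i). Remark 4.1 shows that $B$ has the required property. Moreover,
$$g(x)=0\ \text{ and }\ g(h_x)\ne0,\qquad\forall z\in B,\ \forall g\in J(z).\tag{4.1}$$

(iii) There are at most countably many vertices, since their sets $J(x)$ have disjoint nonempty interiors in the dual sphere. Choose one subgradient $g$ at each point of a countable dense subset of $\mathbb R^3\setminus\{0\}$. By (4.1), the edge points are covered by the countably many sets
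$$Z_{g,m}:=\{x\text{ edge point}\mid g(x)=0,\ g(h_x)\ne0,\ \operatorname{diam}J(x)\ge1/m\}.$$

We show that each of them is discrete. Otherwise, let $x_n\to x$ in $Z_{g,m}$, with $x_n\ne x$ and $(x_n-x)/|x_n-x|\to v$. Along a subsequence, the endpoints $f_n,f_n'$ of $J(x_n)$ converge to distinct $f,f'\in J(x)$. From $f(x_n-x)\le0\le f_n(x_n-x)$ we get $f(v)=0$, and similarly $f'(v)=0$. So $v=\pm h_x$. But $g(v)=0$, which is a contradiction. □

A *face* is a set $\{y\in D_N\mid f(y)=1\}$, where $f$ has dual norm one. We can now verify condition (H).

**Proposition 4.4.** *In the notation of Proposition 3.5, let $N_n\in\mathcal C_\varepsilon$, let $f$ have dual norm one with respect to $N$, and let $F$ be its face. Suppose that $F$ contains no segment parallel to $w$ and that $|g|<1$ on $F$. Then* (H) *holds for $f$ or for $-f$.*

*Proof.* Choose the sign of $f$ so that $\tau_0:=\max_Fg\in[0,1)$, and take $x_0\in F$ with $g(x_0)=\tau_0$. For $\tau\in(\tau_0,1)$, comparison with the segment $[x_0,w]$ gives
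$$\frac{1-\tau}{1-\tau_0}\le f<1\quad\text{on }F_\tau.$$
Hence $F_\tau$ lies in any given neighborhood of $F$ when $\tau$ is close to $\tau_0$. For $x\in F$ we have $f(x-\varepsilon w)=1$ and $x-\varepsilon w\notin F$, so $N(x-\varepsilon w)>1$. The sets $F_\tau$ are pairwise disjoint. By Proposition 4.3 (iii), we can therefore fix $\tau$ such that $F_\tau\cap Z=\emptyset$ and $N(x-\varepsilon w)>1$ on $F_\tau$.

Let $x\in F_\tau$. By maximality, the line $x+\mathbb Rh$ misses the interior of $D_N$. So $x\in S_N$, and $p:=N'(x)$ vanishes at $h$. Thus $p=\alpha f+\gamma g$, with $\gamma=p(w)$. If $\gamma\le0$, then $p(x)=1$ forces $\alpha>0$, and
$$p(x_0)-p(x)=\alpha(1-f(x))+\gamma(\tau_0-\tau)>0,$$
which is impossible. Hence $p(w)>0$, and $N(x-tw)<1$ for small $t>0$.

By compactness, there are $\eta_0\in(0,\varepsilon)$ and a compact neighborhood $V$ of $F_\tau$ on which $N(x-\eta_0w)<1<N(x-\varepsilon w)$. For large $n$, the same holds with $N_n$ and $w_n$. For every $x\in V\cap S_{N_n}$ there is then $\eta\in(\eta_0,\varepsilon)$ with $x-\eta w_n\in S_{N_n}$, and the triple $(x,w_n,\eta)$ is supported. □

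**Proposition 4.5.** *Every $N\in\mathcal C_\varepsilon$ is strictly convex.*

*Proof.* Suppose that $S_N$ contains a segment. We shall find a segment of $S_N$, with unit direction $h$, and a relative interior point $w$ of it such that:

(a) $N$ is $\lambda$-smooth at $w$ for some $\lambda$, with derivative $g$;

(b) the face $F$ of a functional $f$ vanishing at $w$ and $h$ contains no segment parallel to $w$;

(c) $|g|<1$ on $F$.

Then Propositions 4.4 and 3.5, with $N_n=N$, $w_n=w$ and $v_n=h/n$, contradict the fact that $\Delta_N(w,h/n)=0$ for large $n$. Notice that $\pm F$ does not change when $w$ moves along the segment.

*Case 1: there is a two-dimensional face.* Let $g$ be its functional and $w$ a relative interior point of it. There are at most countably many two-dimensional faces and edge points. So we can choose $h\in\ker g$, different from all the vectors $\pm h_x$, such that $\dim F\le1$. Moving $w$ slightly along $h$, we get (b). Property (a) holds because $N$ is linear near $w$.

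If (c) fails, then, after changing the sign of $f$ if necessary, there is $x\in S_N$ with $f(x)=g(x)=1$. By the choice of $h$, the point $x$ is a vertex. By (b), $N(x-w)>1$, so $p(x)=N(x-w)+p(w)>0$ for all $p\in J(x-w)$. Thus $x+s(w-x)\in U(x)$ for small $s>0$, contrary to Proposition 4.3 (i).

*Case 2: all faces have dimension at most one.* Property (c) is automatic, since otherwise the face of $g$ would contain the segment and a point outside $\operatorname{span}\{w,h\}$. Property (b) excludes at most one point of a given segment. So it suffices to find a segment with two relative interior points satisfying (a).

Suppose that there is $x\in Z$. By Remark 3.1 (i), the ball from Proposition 4.3 (ii) contains a point $z$ at which $N$ is $\lambda$-smooth for some $\lambda$. For small $t$ and $v$ we have $N(z+tx)=N(z)$ and $\Delta_N(z+tx,v)=\Delta_N(z,v)$. The points $(z+tx)/N(z)$ form the required segment.

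Suppose that $Z=\emptyset$, and take any segment $I\subset S_N$, with unit direction $h$. All but at most one of its relative interior points $w$ satisfy $N'(h)(w)\ne0$. For such a point, $u:=w-sh\in U(w)$ for small $s$ of suitable sign. Every $u'\in S_N\setminus\operatorname{span}I$ satisfies $N(w+u')<2$, since otherwise a face would contain both $I$ and $u'$. Proposition 4.2, applied to constant sequences, gives a unit vector $k\notin\operatorname{span}I$ with $N(w+tk)\le1+\mu t^2$ for $|t|\le1/4$. Since $N(w+th)=1$ for small $t$, Remark 3.1 (ii) gives (a). □

**Proposition 4.6.** *The conclusion of Proposition 3.6 holds with $\mathcal C_\varepsilon$ in place of $\mathcal K_\varepsilon$.*

*Proof.* Suppose that, for every $n$, some $N_n\in\mathcal C_\varepsilon$ is not $n$-smooth at a point $x_n\in S_{N_n}$. We may assume that $N_n\to N\in\mathcal C_\varepsilon$ and $x_n\to x$. The norm $N$ is strictly convex. So, in Remark 4.1, $\beta(-s)<\beta(s)$ and $t\mapsto N(z+tx)$ is constant on no interval. Hence $U(x)$ meets every plane through $x$. Also, $N(x+u)<2$ for all $u\in U(x)$.

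Apply Proposition 4.2 to get $k_n\to k$. Apply it again, with $u\in U(x)\cap\operatorname{span}\{x,k\}$, to get $k_n'\to k'$. Then $x,k,k'$ are independent. By Remark 3.1 (ii), along a subsequence $N_n$ is $\lambda$-smooth at $x_n$ with a fixed $\lambda$, which is a contradiction.

For the lower bound, we argue as at the end of the proof of Proposition 3.6. This time (H) follows from Proposition 4.4. Indeed, the limit norm is strictly convex, so $F$ is a singleton, and $|g|=1$ on $D_N$ only at the points $\pm w\notin F$. □

We are ready for the main result.

**Theorem 4.7.** *Let $X$ be a real normed space with $\dim X\ge3$. The following are equivalent:*

(i) *there is $\varepsilon\in(0,1)$ such that $C(u,\eta)$ is convex for all $u\in S_X$ and $\eta\in(0,\varepsilon]$;*

(ii) *there is $\varepsilon\in(0,1)$ such that $K(u,\varepsilon)$ is convex for all $u\in S_X$;*

(iii) *the norm of $X$ is $2$-uniformly convex and $2$-uniformly smooth.*

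*If* (i) *or* (ii) *holds, the constants in (2.1) can be chosen to depend only on $\varepsilon$.*

*Proof.* By Proposition 2.4, (iii) implies (i) and (ii). Conversely, (i) and (ii) pass to subspaces, and it is enough to prove (2.1) on three-dimensional subspaces. By John's theorem, each of these is isometric to $(\mathbb R^3,N)$ for some $N\in\mathcal N$. Then $N\in\mathcal C_\varepsilon$ or $N\in\mathcal K_\varepsilon$, so (3.5) holds with constants depending only on $\varepsilon$.

Put $Q(y,v):=N(y+v)^2+N(y-v)^2-2N(y)^2$. For $y\in S_N$,
$$Q(y,v)=2\Delta_N(y,v)+(N(y+v)-1)^2+(N(y-v)-1)^2.$$
By homogeneity, this gives the upper bound in (2.1) with $b=\lambda+1$.

For the lower bound, let $g:=N'(y)$ and $v':=v-g(v)y\in\ker g$. For small $t$ we have $\Delta_N(y,tg(v)y)=0$, so convexity gives $\Delta_N(y,tv)\ge2\Delta_N(y,tv'/2)$. Hence
$$\liminf_{t\to0}t^{-2}Q(y,tv)\ge c|v'|^2+2g(v)^2\ge\frac c8N(v)^2.$$
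The bound by $\frac c8N(v)^2$ extends to all $y\ne0$ by homogeneity, and it is obvious for $y=0$. So the continuous function $t\mapsto N(y+tv)^2-\frac c{16}N(v)^2t^2$ has a nonnegative lower symmetric second derivative everywhere, and is therefore convex. This gives (2.1) with $a=c/16$. □

**Corollary 4.8.** *A Banach space of dimension at least three has an equivalent norm satisfying* (i) *or* (ii) *if and only if it is isomorphic to a Hilbert space. If the given norm satisfies one of these conditions, the Banach–Mazur distance to a Hilbert space is bounded in terms of $\varepsilon$ alone.*

*Proof.* Hilbert norms satisfy (2.1). Conversely, (2.1) gives, by induction,
$$a\sum_i\|x_i\|^2\le\mathbb E\Big\|\sum_i\pm x_i\Big\|^2\le b\sum_i\|x_i\|^2$$
for independent random signs. So the space has type $2$ and cotype $2$. By Kwapień's theorem [9], such a space is isomorphic to a Hilbert space, at distance at most the product of the two constants, hence at most $\sqrt{b/a}$. □

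**Example 4.9.** In $\ell_p^3$ with $1\le p\le\infty$ and $p\ne2$, relation (2.1) fails for $y=e_1$ and $v=te_2$ as $t\to0$. So this space has nonconvex cones $C(u,\eta)$ with $\eta$ arbitrarily small, and a nonconvex cone $K(u,\varepsilon)$ for every $\varepsilon\in(0,1)$. This happens even for $p=4$, where the norm is strictly convex and real analytic away from the origin.

## 5. Optimality conditions for proper directional minima

Let $X$ be a Banach space, let $L\subset S_X$ be nonempty and closed, and let $\varphi=(\varphi_1,\dots,\varphi_m):X\to\mathbb R^m$ be locally Lipschitz. Following [3], $\overline x$ is a *local directional Pareto minimum point* of $\varphi$ with respect to $L$ if, for some neighborhood $V$ of $\overline x$,
$$\big(\varphi(V\cap[\overline x+\operatorname{cone}L])-\varphi(\overline x)\big)\cap-\mathbb R^m_+=\{0\}.$$
Properness in $X$, in the sense of [2], means that $L$ can be replaced by some $L_\varepsilon$.

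We say that *the Fermat rule holds for $L$* if, for all $m$, all such $\varphi$ and all such points $\overline x$, there is $y^*\in\mathbb R^m_+\setminus\{0\}$ with
$$\Big(\sum_{i=1}^my_i^*\,\partial\varphi_i(\overline x)\Big)\cap L^+\ne\emptyset,$$
where $\partial$ is the Clarke subdifferential. The next fact is elementary, and its "if" part is classical.

**Proposition 5.1.** *The Fermat rule holds for $L$ if and only if $\operatorname{cone}L$ is convex. When it fails, it fails for a scalar sublinear Lipschitz function at a global directional minimum point.*

*Proof.* Let $\operatorname{cone}L$ be convex. The function $\psi:=\max_i(\varphi_i-\varphi_i(\overline x))$ has a local minimum at $\overline x$ on $\overline x+\operatorname{cone}L$. The normal cone to this set at $\overline x$ is $-L^+$. Clarke's exact penalization [4, Proposition 2.4.3 and its corollary] gives $\partial\psi(\overline x)\cap L^+\ne\emptyset$. By [4, Proposition 2.3.12], $\partial\psi(\overline x)$ lies in the convex hull of the sets $\partial\varphi_i(\overline x)$.

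Otherwise, take $y_1,y_2\in\operatorname{cone}L$ with $z:=y_1+y_2\notin\operatorname{cone}L$. Since this cone is closed, it misses $D(z,\rho)$ for some $\rho>0$. The function
$$\varphi(y):=\inf_{t\ge0}\big(\|y-tz\|-\rho t\big)$$
is finite, sublinear and $1$-Lipschitz. It vanishes at $0$ and is nonnegative on $\operatorname{cone}L$. Every $x^*\in\partial\varphi(0)$ satisfies $x^*(z)\le\varphi(z)\le-\rho$, whereas every element of $L^+$ is nonnegative at $z$. □

Combining this with Theorem 4.7, we get the following consequence.

**Corollary 5.2.** *Let $X$ be a Banach space with $\dim X\ge3$. The following are equivalent:*

(i) *there is $\varepsilon>0$ such that the Fermat rule holds for $\{u\}_\eta$, for all $u\in S_X$ and $\eta\in(0,\varepsilon]$;*

(ii) *the norm satisfies (2.1) for some $0<a\le1\le b$.*

*In this case one can take $\varepsilon=a/(2b)$.*

**Remark 5.3.** The corollary concerns multipliers in the dual of the same enlargement on which minimality is assumed. In every Banach space, $C(u,\eta)$ contains the convex cone generated by $D(u,\eta/(2+\eta))$, as shown in the proof of [2, Proposition 4.8]. A multiplier in the dual of this smaller cone therefore always exists, and it satisfies the estimate given in that proposition.

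## 6. Concluding remarks

In dimension at least three, the convexity of the small enlargements of single directions determines the second-order behavior of the norm up to constants, and with it the isomorphic type of the space.

Our method leaves three points open. First, we do not know whether a single radius suffices in Theorem 4.7 (i), as it does in (ii). Second, we use a threshold common to all directions, and we do not know whether a threshold depending on $u$ still forces a Banach space to be isomorphic to a Hilbert space. Third, our bound for $b/a$ in terms of $\varepsilon$ comes from compactness, so its optimal growth as $\varepsilon\to0$ remains to be found.
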